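# On Exact Neural Representations of Piecewise Quadratic Functions on Unbounded Polyhedra

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** On a bounded polyhedron, every continuous piecewise quadratic (PWQ) function with polyhedral regions is the output of a relu or maxout neural network (NN) whose inputs are the linear and quadratic monomials. We determine what remains true on an unbounded convex polyhedron. Such an NN exists if and only if the function is *even at infinity*, meaning that its quadratic coefficient is the same at both ends of every line in the domain. For a convexly liftable partition with $s$ regions in fixed dimension, two maxout neurons with $O(s^2)$ channels then suffice. The exponent is optimal from dimension five on. The obstruction disappears if $k$ suitable inputs $x_j^2$ are replaced by $x_j|x_j|$, where $k$ is the dimension of the lineality space of the domain. No continuous input vector achieves this with fewer entries or with fewer non-quadratic entries. We apply the criterion to linear model predictive control (MPC). The proof also gives the optimal degree in max–min representations of continuous polyhedral splines of degree $r$ on $\mathbb R^n$: it is $r$ for odd $r$ and $r+1$ for even $r$.

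**INDEX TERMS** Convex lifting, neural networks, piecewise quadratic functions, predictive control, splines.

## I. INTRODUCTION

The optimal value function (OVF) of linear MPC with quadratic costs is PWQ [2]. This has motivated NNs with a built-in PWQ structure, obtained by squaring the last hidden layer [3] or by supplying quadratic monomials as inputs, a lifting that also appears in [4]. For the second design, Teichrib and Schulze Darup [1] proved that every continuous PWQ function on a bounded polyhedron can be represented exactly. They add a convex piecewise affine (PWA) function with sufficiently strong kinks, and they compute the required strength at the vertices of the domain.

Many feasible sets in MPC are unbounded, for instance when only the inputs are constrained. We therefore ask which PWQ functions these NNs represent on their whole domain. Not all of them qualify. The inputs $(x,x^2)$ and $(-x,x^2)$ are at distance $2|x|$, so no Lipschitz function of them equals $\max\{0,x\}^2$ on $\mathbb R$. This observation is elementary. Our main result is that opposite ends of a line are the *only* obstruction, in every dimension and for every polyhedral partition of a convex polyhedron.

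Several earlier results are close. Cui and Pang [5] asked whether piecewise quadratic functions are differences of two maxima of quadratics. For polyhedral regions, Cui et al. [6] gave a representation that uses the distances to the regions and products of PWA functions. Lai and Lim [7] proved the Pierce–Birkhoff conjecture for polyhedral splines on $\mathbb R^n$, that is, they wrote every such spline as a max–min of polynomials, possibly of higher degree. Hu and Xu [8] showed that two relu layers *followed* by a layer of relu powers represent all these splines. None of these results decides when polynomials of the original degree suffice as inputs to a PWA network. We decide this for every degree. For PWQ functions, we also determine the growth of the number of channels, the unavoidable error, and the smallest change of the inputs that removes it.

Section II collects the background. Section III proves an error bound and constructs liftings that dominate it. Section IV contains the main results, and Section V illustrates them. Section VI concludes. One lower bound is proved in the appendix.

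### A. NOTATION

The Euclidean norm is $\|\cdot\|$, and $t_+:=\max\{0,t\}$. We write $a\lesssim b$ if $a\le cb$ for a constant $c>0$ that may depend on the given functions and polyhedra, but not on the variable points. PWA functions are continuous and have finitely many pieces. Polyhedra are closed and convex. A non-empty polyhedron $\mathcal P=\{x\mid Hx\le b\}$ has the recession cone $\operatorname{rec}\mathcal P:=\{d\mid Hd\le0\}$ and the lineality space $\operatorname{lin}\mathcal P:=\ker H$. It is *pointed* if $\operatorname{lin}\mathcal P=\{0\}$, i.e., if it contains no line.

## II. PRELIMINARIES AND BACKGROUND

We use two estimates for a non-empty polyhedron $\mathcal P=\{x\mid Hx\le b\}$. The first is Hoffman's bound [9],

$$\operatorname{dist}(x,\mathcal P)\lesssim\max_j\,(H_jx-b_j)_+\qquad\text{for all }x\in\mathbb R^n.\tag{1}$$

The second follows from $H(x+y)-b\le Hx\le b$ and reads

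$$\operatorname{dist}(x,\operatorname{lin}\mathcal P)\lesssim\|Hx\|\lesssim1+\|x+y\|\qquad\text{for all }x,y\in\mathcal P.\tag{2}$$

From now on, the domain is a polyhedron $\Omega=\{x\in\mathbb R^n\mid Hx\le b\}$ with non-empty interior, where $\Omega=\mathbb R^n$ is allowed. We fix $x_0\in\Omega$ and set $\mathcal L:=\operatorname{lin}\Omega$ and $k:=\dim\mathcal L$.

A *spline of degree* $r\ge1$ is a continuous function $\varphi:\Omega\to\mathbb R$ that equals a polynomial $\varphi^{(i)}$ of degree at most $r$ on each of finitely many polyhedra $\mathcal R^{(i)}$. These regions have non-empty, pairwise disjoint interiors, and their union is $\Omega$. A *PWQ function* is a spline of degree two.

We order the coordinates so that every $d\in\mathcal L$ is determined by $d_1,\dots,d_k$, and we define

$$\sigma(x):=\sum_j(b_j-H_jx),\qquad \nu(x):=\max_{1\le j\le k}|x_j|,$$

with $\nu:=0$ if $k=0$. The linear map $x\mapsto(Hx,x_1,\dots,x_k)$ is injective. On $\Omega$, we therefore have

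$$\sigma(x)\ge0,\qquad\|Hx\|\lesssim1+\sigma(x),\qquad1+\|x\|\lesssim1+\sigma(x)+\nu(x).\tag{3}$$

For $k\ge1$, the $2k$ polyhedra

$$\Omega_{j,\varepsilon}:=\{x\in\Omega\mid\varepsilon x_j=\nu(x)\},\qquad j\le k,\ \varepsilon=\pm1,\tag{4}$$

cover $\Omega$. None contains a line, since $\nu$ is not affine on any line in $\Omega$.

### A. NEURAL NETWORKS

A relu neuron computes the positive part of an affine function. A maxout neuron with $p$ *channels* computes the maximum of $p$ affine functions. A feed-forward NN made of such neurons computes a PWA function $\Phi$, which is globally Lipschitz. Conversely, every PWA function on a Euclidean space is

- a difference of two maxima of affine functions [10],
- a maximum of minima of affine functions [11], and
- the output of a relu NN with two hidden layers [12].

As in [1], the input vector is

$$\xi(x):=\big((x_i)_{i},\ (x_ix_j)_{i\le j}\big)\in\mathbb R^{(n^2+3n)/2}.\tag{5}$$

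We call $\varphi$ *representable* if $\varphi=\Phi\circ\xi$ on $\Omega$ for some PWA function $\Phi$.

### B. REPRESENTATION BY TWO MAXIMA

We look for polynomials $q^{(i)}$ and $h^{(i)}$ such that

$$\varphi(x)=\max_{1\le i\le p}\{q^{(i)}(x)+h^{(i)}(x)\}-\max_{1\le i\le p}\{h^{(i)}(x)\}\qquad\text{for all }x\in\Omega.\tag{6}$$

For bounded $\Omega$ and $r=2$, the $h^{(i)}$ can be chosen affine [1, Thm. 5]. Section V shows that this may fail on a half-line.

A *lifting* for $\varphi$ is a maximum $g$ of finitely many distinct affine functions $g^{(i)}$ such that each *cell*

$$\mathcal S^{(i)}:=\{x\in\Omega\mid g^{(i)}(x)=g(x)\}$$

has non-empty interior and $\varphi$ equals a single polynomial $q^{(i)}$ on it. Duplicates and functions whose cells have empty interior can be deleted without changing $g$ on $\Omega$, and we do so tacitly.

A convexly liftable partition [13] with $s$ regions provides a lifting with $s$ cells. Some lifting always exists, for example the sum of the absolute values of the affine functions that define the regions. By (1), every lifting satisfies

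$$\operatorname{dist}(x,\mathcal S^{(i)})\lesssim g(x)-g^{(i)}(x)\qquad\text{for all }x\in\Omega.\tag{7}$$

### C. MODEL PREDICTIVE CONTROL

Let $\mathcal X,\mathcal U,\mathcal T$ be polyhedra, let $P,Q\succeq0$ and $R\succ0$, and let $N\ge1$. The OVF is

$$\begin{aligned}V_N(x):=\min\ &x(N)^\top Px(N)+\sum_{j=0}^{N-1}\big(x(j)^\top Qx(j)+u(j)^\top Ru(j)\big)\\ \text{s.t. }\ &x(0)=x,\quad x(N)\in\mathcal T,\\ &x(j+1)=Ax(j)+Bu(j),\quad x(j)\in\mathcal X,\quad u(j)\in\mathcal U\quad(0\le j<N).\end{aligned}\tag{8}$$

We assume that the feasible set $\mathcal F_N$ has non-empty interior. Then $V_N$ is a PWQ function on the polyhedron $\mathcal F_N$, whether or not it is bounded [2], [14, Props. 10.21 and 11.32].

## III. SPLINES ON UNBOUNDED POLYHEDRA

To obtain (6), the gap $\max_jh^{(j)}-h^{(i)}$ has to dominate $q^{(i)}-\varphi$. We first bound the latter by a product of two distances. We then construct a lifting whose *square* dominates this product. We keep the degree $r$ general, since this takes no extra work.

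### A. BEHAVIOUR AT INFINITY

Let $w(x,y):=1+\|x\|+\|y\|$.

**Lemma 1:** Let $\varphi$ be a spline of degree $r$. Then

$$|\varphi(x)-\varphi(y)|\lesssim\|x-y\|\,w(x,y)^{r-1}\qquad\text{for all }x,y\in\Omega.\tag{9}$$

The cones $\operatorname{rec}\mathcal R^{(i)}$ cover $\operatorname{rec}\Omega$. For $d\in\operatorname{rec}\mathcal R^{(i)}$, the limit

$$\bar\varphi(d):=\lim_{t\to\infty}t^{-r}\varphi(x_0+td)$$

exists and equals the homogeneous part of degree $r$ of $\varphi^{(i)}$ at $d$. Moreover,

$$|\varphi(x_0+d)-\bar\varphi(d)|\lesssim(1+\|d\|)^{r-1}\qquad\text{for all }d\in\operatorname{rec}\Omega.\tag{10}$$

*Proof:* On the segment from $x$ to $y$, all gradients $\nabla\varphi^{(i)}$ have norm $\lesssim w(x,y)^{r-1}$. Integration along the segment gives (9).

A ray in $\Omega$ meets each region in an interval, and one of these intervals is unbounded. This proves the covering statement.

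Now fix a point $a^{(i)}$ in each region, and let $d\in\operatorname{rec}\mathcal R^{(i)}$. By (9), $\varphi(x_0+d)$ differs from $\varphi(a^{(i)}+d)=\varphi^{(i)}(a^{(i)}+d)$ by $\lesssim(1+\|d\|)^{r-1}$. The last value differs from the part of degree $r$ of $\varphi^{(i)}$ at $d$ by an amount of the same order. Replacing $d$ by $td$ identifies the limit, and (10) follows. ■

**Definition 1:** The spline $\varphi$ is *even at infinity* if $\bar\varphi(d)=\bar\varphi(-d)$ for all $d\in\mathcal L$.

The condition holds trivially if $\Omega$ is pointed. For a PWQ function with quadratic parts $x^\top Q^{(i)}x$, it is a finite test: for all $i,j$, the form $Q^{(i)}-Q^{(j)}$ must vanish on the linear span of $\operatorname{rec}\mathcal R^{(i)}\cap(-\operatorname{rec}\mathcal R^{(j)})$.

### B. A TWO-SIDED ERROR BOUND

A quadratic form satisfies $x^\top Qx-y^\top Qy=(x-y)^\top Q(x+y)$. The resulting measure of distance, $\|x-y\|\|x+y\|$, is familiar from phase retrieval [15]. An estimate of the same type holds across different regions.

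**Lemma 2:** Let $r$ be even, and let $\varphi$ be even at infinity. Then

$$|\varphi(x)-\varphi(y)|\lesssim\|x-y\|\,(1+\|x+y\|)\,w(x,y)^{r-2}\qquad\text{for all }x,y\in\Omega.\tag{11}$$

*Proof:* Put $\mu:=1+\|x+y\|$ and $w:=w(x,y)$, so that $w\le\mu+\|x-y\|$. If $\|x-y\|\le\mu$, then $w\le2\mu$, and (9) gives (11).

Otherwise, $w\le2\|x-y\|$. Let $d$ be the orthogonal projection of $x$ onto $\mathcal L$. Then $\|d\|\le w$, and (2) gives $\|x-d\|\lesssim\mu$. Hence

$$\|x-(x_0+d)\|\lesssim\mu\qquad\text{and}\qquad\|y-(x_0-d)\|\lesssim\mu.$$

By (9) and (10), both $|\varphi(x)-\bar\varphi(d)|$ and $|\varphi(y)-\bar\varphi(-d)|$ are $\lesssim\mu w^{r-1}$. Since $\bar\varphi(d)=\bar\varphi(-d)$ and $w\le2\|x-y\|$, we obtain (11). ■

**Lemma 3:** Let $r$ be even, and let $\varphi$ be even at infinity. Suppose that $\varphi$ equals a polynomial $q$ of degree at most $r$ on a non-empty pointed polyhedron $\mathcal P\subseteq\Omega$. Then, for all $x\in\Omega$,

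$$|\varphi(x)-q(x)|\lesssim\operatorname{dist}(x,\mathcal P)\,\big(1+\operatorname{dist}(-x,\mathcal P)\big)\,(1+\|x\|)^{r-2}.\tag{12}$$

*Proof:* Let $y_+$ and $y_-$ be the points of $\mathcal P$ nearest to $x$ and $-x$, and let $\delta_+$ and $\delta_-$ be the corresponding distances. Note that $\|y_\pm\|\lesssim1+\|x\|$. The spline $\varphi-q$ is even at infinity and vanishes on $\mathcal P$. By Lemma 2, it suffices to show that

$$\|x-y\|\,(1+\|x+y\|)\lesssim\delta_+(1+\delta_-)$$

for $y=y_+$ or for $y=y_-$.

We have $\|y_++y_-\|\le\delta_++\delta_-$. Since $\mathcal P$ is pointed, (2) shows that $\|y_+\|$ and $\|y_-\|$, and therefore also $\|x\|$, are $\lesssim1+\delta_++\delta_-$.

If $\delta_+\le1+\delta_-$, choose $y=y_+$. Then $\|x-y\|=\delta_+$ and $1+\|x+y\|\lesssim1+\delta_-$. Otherwise, choose $y=y_-$. Then $1+\|x+y\|=1+\delta_-$ and $\|x-y\|\lesssim\delta_+$. ■

### C. CONSTRUCTION OF SUITABLE LIFTINGS

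In the factorization $g^2-(g^{(i)})^2=(g-g^{(i)})(g+g^{(i)})$, the first factor dominates the first distance in (12), by (7). We now modify the lifting so that the second factor dominates the second distance.

**Lemma 4:** Suppose that $\varphi$ has a lifting $g$ with $s$ cells. Then it has a lifting $G=\max_iG^{(i)}$ with pointed cells $\mathcal S^{(i)}$ such that

$$1+\operatorname{dist}(-x,\mathcal S^{(i)})\lesssim G(x)+G^{(i)}(x)\qquad\text{for all }x\in\Omega\text{ and all }i.\tag{13}$$

It has $s$ cells if $k=0$, and at most $2ks^2$ cells if $k\ge1$.

*Proof:* For $k=0$, take $G:=g+C(1+\sigma)$, which has the same cells as $g$. By (3), a large constant $C$ gives $G+G^{(i)}\ge2G^{(i)}\ge1+\|x\|$ on $\Omega$. This implies (13).

For $k\ge1$, consider the even function

$$e(x):=g(x)+g(-x)+\nu(x)$$

on $\mathbb R^n$. It is the maximum of $2ks^2$ affine functions $e^{(i)}$, each a sum of one affine piece from each term. Set $G:=e+\sigma+C$ and $G^{(i)}:=e^{(i)}+\sigma+C$. Where $e^{(i)}=e$, all three pieces are active. Every cell of $G$ therefore lies in a cell of $g$ and in one of the sets (4). Thus $G$ is a lifting with pointed cells.

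We apply (1) at the point $-x$ to the system $Hy\le b$, $e^{(j)}(y)\le e^{(i)}(y)$ for all $j$, which describes $\mathcal S^{(i)}$. With (3), this gives

$$1+\operatorname{dist}(-x,\mathcal S^{(i)})\lesssim1+\sigma(x)+e(-x)-e^{(i)}(-x).$$

Since $e$ is even and $e^{(i)}$ is affine,

$$e(-x)-e^{(i)}(-x)=e(x)+e^{(i)}(x)-2e^{(i)}(0).$$

Hence (13) holds as soon as $2C\ge1-2e^{(i)}(0)$ for all $i$. ■

## IV. REPRESENTATION AND APPROXIMATION ON UNBOUNDED POLYHEDRA

Lemmas 3 and 4 yield the main result. As in [1], we add a large multiple of a function built from a lifting and then subtract it again.

**Theorem 5:** A spline $\varphi$ of degree $r$ on $\Omega$ has a representation (6) by polynomials of degree at most $r$ if and only if $r$ is odd or $\varphi$ is even at infinity. In that case, if $\varphi$ has a lifting with $s$ cells, one can take

$$p=s\quad\text{if $r$ is odd or $k=0$},\qquad p\le2ks^2\quad\text{otherwise}.$$

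*Proof:* For necessity, let $r$ be even and $d\in\mathcal L$. Every polynomial $q$ of degree at most $r$ satisfies $q(x_0+td)-q(x_0-td)=O(t^{r-1})$. This property is preserved by finite maxima and by differences. Hence (6) implies $\bar\varphi(d)=\bar\varphi(-d)$.

For sufficiency, let $g$ be the given lifting and $G$ the one from Lemma 4. Define

$$h^{(i)}(x):=\begin{cases}K(1+\|x\|^2)^{(r-1)/2}\,g^{(i)}(x)&\text{if $r$ is odd},\\ K(1+\|x\|^2)^{(r-2)/2}\,G^{(i)}(x)^2&\text{if $r$ is even}.\end{cases}$$

These are polynomials of degree at most $r$. Define $h$ by the same formula, with $g$ or $G$ in place of its pieces. Let $\mathcal S^{(i)}$ and $q^{(i)}$ belong to the lifting in use. We claim that, for large $K$,

$$|\varphi-q^{(i)}|\le h-h^{(i)}\qquad\text{on }\Omega\text{ for all }i.\tag{14}$$

For odd $r$, apply (9) to $\varphi-q^{(i)}$, with $y$ the point of $\mathcal S^{(i)}$ nearest to $x$, and use (7). For even $r$, multiply (7) for $G$ by (13) and use Lemma 3.

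By (14), we have $h^{(i)}\le h$ and $q^{(i)}+h^{(i)}\le\varphi+h$ on $\Omega$. Both are equalities on $\mathcal S^{(i)}$, and the cells cover $\Omega$. The two maxima in (6) therefore equal $\varphi+h$ and $h$. ■

For PWQ functions, the subtracted term is simply $KG^2$. For general $r$, we obtain the optimal degree in the theorem of Lai and Lim [7].

**Corollary 6:** Every spline of degree $r$ on $\Omega$ is a maximum of minima of finitely many polynomials of degree at most $r$ if $r$ is odd, and at most $r+1$ if $r$ is even. If $\Omega$ contains a line, neither bound can be lowered.

*Proof:* A spline of even degree $r$ is also a spline of odd degree $r+1$. By [10] and [11], the form (6) and the max–min form both describe exactly the PWA functions of the monomials up to a given degree. Theorem 5 thus gives the upper bounds. For sharpness, take $(d^\top x)_+^r$ with $0\ne d\in\mathcal L$. It has a piece of degree $r$ and is not even at infinity. ■

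From here on, $r=2$.

### A. REPRESENTATION BY NEURAL NETWORKS

**Theorem 7:** For a PWQ function $\varphi$ on $\Omega$, the following are equivalent.

1. The function $\varphi$ is even at infinity.
2. It is represented by a maxout NN with input (5) and one hidden layer of two neurons.
3. It is represented by a relu NN with input (5) and two hidden layers.
4. It equals $\Phi\circ\xi$ for some globally Lipschitz function $\Phi$.

In statement 2, the number of channels can be chosen as in Theorem 5.

*Proof:* Quadratic polynomials are affine in $\xi$, so Theorem 5 shows that 1 implies 2. By [12], 2 implies 3, and clearly 3 implies 4. For $d\in\mathcal L$, we have

$$\|\xi(x_0+td)-\xi(x_0-td)\|=O(t).\tag{15}$$

Hence 4 implies 1. ■

By statement 4, neither more layers nor other Lipschitz activations remove the obstruction.

#### 1) MAXOUT NEURAL NETWORKS

On a pointed domain, one channel per cell suffices. On other domains, Lemma 4 overlays the partition with its reflection, which can square the number of cells. No other construction avoids this increase.

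**Proposition 8:** For every $n\ge5$ and every integer $\kappa\ge4$, there is a representable PWQ function on $\mathbb R^n$ that has a lifting with at most $48(5\kappa+1)$ cells, but for which every representation (6) by quadratics has $p\ge\kappa^2$.

The proof is given in the appendix.

#### 2) RELU NEURAL NETWORKS

A lifting may have far more cells than the given partition has regions. Deeper NNs do not need one. We penalize each local function outside its region, as in [6]. Our penalty consists of pairwise products of constraints, which are standard in nonconvex quadratic programming [16].

**Theorem 9:** Let the PWQ function $\varphi$ be even at infinity and have $s$ regions, each described by at most $m$ inequalities. Then it is represented by a relu NN with input (5) and $O(ns(m+n)^2)$ neurons. The implied constant is absolute, and the depth is logarithmic in this bound.

*Proof:* Intersect the regions with the $2n$ cones $\{x\mid\pm x_j=\|x\|_\infty\}$. This gives at most $2ns$ non-empty pointed polyhedra. Each has the form $\mathcal P=\{x\mid\ell_1(x),\dots,\ell_M(x)\ge0\}$, with affine $\ell_a$ and $M\le m+2n$. Put $\ell_0:=1$ and

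$$\rho_{\mathcal P}(x):=\max_{0\le a,c\le M}\big(-\ell_a(x)\ell_c(x)\big)_+.$$

This function vanishes on $\mathcal P$. By (1) and $\ell_c(-x)=2\ell_c(0)-\ell_c(x)$,

$$\operatorname{dist}(x,\mathcal P)\lesssim\max_a(-\ell_a(x))_+,\qquad1+\operatorname{dist}(-x,\mathcal P)\lesssim\max_c\ell_c(x).$$

The product of the right-hand sides is at most $\rho_{\mathcal P}(x)$. If $q_{\mathcal P}$ denotes the local function on $\mathcal P$, Lemma 3 gives $|\varphi-q_{\mathcal P}|\le K\rho_{\mathcal P}$ for large $K$. Hence

$$\varphi=\max_{\mathcal P}\ \min_{a,c}\ \min\{q_{\mathcal P},\ q_{\mathcal P}+K\ell_a\ell_c\}.$$

This expression has $O(ns(m+n)^2)$ arguments, all affine in $\xi$. We evaluate it by a balanced binary tree, repeating arguments where necessary. Each maximum or minimum of two numbers takes three relu neurons, since $\max\{y,z\}=(y-z)_++z_+-(-z)_+$. ■

### B. APPROXIMATION

If $\varphi$ is not representable, the best asymptotic error is

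$$\Delta:=\tfrac12\max\{|\bar\varphi(d)-\bar\varphi(-d)|\ :\ d\in\mathcal L,\ \|d\|\le1\}.$$

**Theorem 10:** Let $\varphi$ be a PWQ function on an unbounded $\Omega$. Every globally Lipschitz $\Phi$ satisfies

$$\limsup_{x\in\Omega,\ \|x\|\to\infty}\frac{|\varphi(x)-\Phi(\xi(x))|}{\|x\|^2}\ge\Delta.$$

Some maxout NN satisfies $|\varphi(x)-\Phi(\xi(x))|\le\Delta\|x\|^2$ on all of $\Omega$.

*Proof:* For the lower bound, assume $\Delta>0$ and let the unit vector $d$ attain the maximum. By (10) and (15), the errors at $x_0+td$ and $x_0-td$ differ in absolute value by at least $2\Delta t^2-O(t)$. One of them therefore has modulus at least $\Delta t^2-O(t)$.

For the upper bound, let $\Pi$ be the orthogonal projection onto $\mathcal L$, and set

$$\omega(x):=\tfrac12\big(\bar\varphi(\Pi x)-\bar\varphi(-\Pi x)\big).$$

By Lemma 1, $\omega$ is a quadratic form on each of finitely many closed polyhedral cones that cover $\mathbb R^n$. Thus $\varphi-\omega$ is PWQ. It is even at infinity, so Theorem 7 represents it. Finally, $|\omega(x)|\le\Delta\|x\|^2$. ■

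### C. SIGNED SQUARES AS INPUTS

Let $\xi^{\pm}$ be the vector (5) with $x_j^2$ replaced by $x_j|x_j|$ for $j=1,\dots,k$. We call a continuous map $\zeta:\Omega\to\mathbb R^D$ *universal* if every PWQ function on $\Omega$ is a PWA function of $\zeta$.

**Theorem 11:** The input vector $\xi^\pm$ is universal. Every universal input vector has at least $(n^2+3n)/2$ entries, and at least $k$ of its entries are not polynomials of degree at most two. Thus $\xi^\pm$ is optimal in both respects.

*Proof:* *Universality.* For $k=0$, this is Theorem 7. Let $k\ge1$, and note that $\xi$ is a PWA function of $\xi^\pm$. The sets $\mathcal P=\Omega_{j,\varepsilon}$ with non-empty interior cover $\Omega$ and are pointed. By Theorem 7, $\varphi=\Phi_{\mathcal P}\circ\xi$ on $\mathcal P$ for some PWA function $\Phi_{\mathcal P}$. Both $\varphi$ and $\Phi_{\mathcal P}\circ\xi$ satisfy (9) on $\Omega$. Comparing $x$ with its nearest point in $\mathcal P$, and using (1) and (3), gives

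$$|\varphi-\Phi_{\mathcal P}\circ\xi|\lesssim(\nu-\varepsilon x_j)(1+\sigma+\nu)\qquad\text{on }\Omega.\tag{16}$$

Now define

$$\rho_{\mathcal P}:=(1+\sigma)(\nu-\varepsilon x_j)+\nu^2-\varepsilon x_j|x_j|.$$

On $\Omega$, the first two terms are maxima of quadratics, so $\rho_{\mathcal P}$ is a PWA function of $\xi^\pm$. It vanishes on $\mathcal P$. Considering the two signs of $\varepsilon x_j$ shows that

$$\nu^2-\varepsilon x_j|x_j|\ge\tfrac12\nu(\nu-\varepsilon x_j).$$

The right-hand side of (16) is thus at most $2\rho_{\mathcal P}$. For large $K$, we get $\varphi=\max_{\mathcal P}\{\Phi_{\mathcal P}\circ\xi-K\rho_{\mathcal P}\}$.

*Number of entries.* Let $\zeta$ be universal, and write a quadratic polynomial as $q=\Phi\circ\zeta$. The preimages of the regions of $\Phi$ are finitely many closed sets that cover $\Omega$. One of them contains a ball with rational centre and radius, and on this ball $q$ is an affine function of $\zeta$. For a fixed ball, the quadratics with this property form a subspace of dimension at most $D+1$. A finite-dimensional real vector space is not a countable union of proper subspaces. Hence $D+1\ge(n^2+3n)/2+1$.

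*Non-quadratic entries.* The Borsuk–Ulam theorem states that a continuous map from the unit sphere of $\mathbb R^k$ to $\mathbb R^{k-1}$ identifies some pair of antipodal points. We use it as in the theory of nonlinear widths [17]. Suppose that $\zeta$ has fewer than $k$ non-quadratic entries. For every $t>0$, these entries agree at $x_0+td_t$ and $x_0-td_t$ for some unit vector $d_t\in\mathcal L$. The other entries differ there by $O(t)$, and so does every PWA function of $\zeta$. Choose a sequence $t\to\infty$ along which $d_t\to d$. The values of the PWQ function $(d^\top(x-x_0))_+^2$ at the two points differ by $(1+o(1))t^2$. Hence $\zeta$ is not universal. ■

### D. OPTIMAL VALUE FUNCTIONS

For OVFs, representability with the original input (5) can often be read off the constraints.

**Theorem 12:** The OVF (8) is representable on all of $\mathcal F_N$ if

1. $\mathcal X$ is pointed, or
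2. $\mathcal U$ is bounded, or
3. the recession cones of $\mathcal X$, $\mathcal U$, and $\mathcal T$ are subspaces.

Conversely, let $\mathcal X=\mathcal T$ and $\mathcal U$ be polyhedra with non-empty interiors that satisfy none of these conditions. Then there are $A$, $B$, and weights for which $\mathcal F_1=\mathcal X$ and $V_1$ is not representable.

*Proof:* Write $V_N(x)=\min\{J(x,U)\mid(x,U)\in\mathcal Z\}$, where $U$ is the input sequence, $J$ is a quadratic form, and $\mathcal Z$ is a polyhedron. For $d\in\operatorname{rec}\mathcal F_N$, we claim that

$$\bar V_N(d)=\min\{J(d,U)\mid(d,U)\in\operatorname{rec}\mathcal Z\}.\tag{17}$$

Adding $t(d,U)$ to a feasible pair $(x_0,U_0)$ proves "$\le$". For the converse, the optimizers $U_t$ at $x_0+td$ satisfy $\|U_t\|=O(t)$, because $R\succ0$. Any limit point $U$ of $U_t/t$ satisfies $(d,U)\in\operatorname{rec}\mathcal Z$ and $J(d,U)=\bar V_N(d)$. This proves (17), which is problem (8) with the three sets replaced by their recession cones.

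In case 1, $\mathcal F_N\subseteq\mathcal X$ is pointed. In case 2, $\bar V_N(d)=J(d,0)$. In case 3, $\operatorname{rec}\mathcal Z$ is symmetric about the origin. In each case, $V_N$ is even at infinity, and Theorem 7 applies.

For the converse, take a unit vector $e\in\operatorname{lin}\mathcal X$, and let $Q$ and $R$ be identity matrices.

Suppose first that $\operatorname{rec}\mathcal U$ is not a subspace. Then some linear function $c^\top u$ is non-negative and not identically zero on it. Choose $A=P=I$ and $B=ec^\top$. Then $\mathcal F_1=\mathcal X$ and

$$\bar V_1(\pm e)=1+\min_{u\in\operatorname{rec}\mathcal U}\{\|u\|^2+(c^\top u\pm1)^2\}.$$

Hence $\bar V_1(-e)<2=\bar V_1(e)$.

Otherwise, $\operatorname{rec}\mathcal U$ is a subspace containing a unit vector $c$, and there is an $f\in\operatorname{rec}\mathcal X\setminus\operatorname{lin}\mathcal X$. Choose $A=I+fe^\top$, $B=fc^\top$, and $P=0$. Since $c^\top u$ takes every real value on $\mathcal U$, we again have $\mathcal F_1=\mathcal X$. At $d=\pm e$, the terminal constraint in (17) reads $c^\top u\pm1\ge0$. Hence $\bar V_1(e)=1$ and $\bar V_1(-e)=2$. ■

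## V. EXAMPLES

Both examples use the scalar system $x^+=-2x+u$ with the one-sided constraint $u\ge0$.

### A. EXACT REPRESENTATION OF AN OPTIMAL VALUE FUNCTION

For $N=1$, $P=Q=R=1$, and $\mathcal T=\mathbb R$, the OVF equals $3x^2$ for $x\ge0$ and $5x^2$ for $x\le0$. On the pointed domain $\mathcal X=[-1,\infty)$,

$$V_1(x)=\max\{3x^2,\ 3x^2-2x\}-\max\{0,\ -2x-2x^2\}.$$

The second maximum cannot be made PWA as in [1]. If it were, the first would contain a term with leading coefficient $5$, which contradicts the growth of $V_1$ as $x\to\infty$.

On $\mathcal X=\mathbb R$, we have $\Delta=1$. Every relu or maxout NN with input $(x,x^2)$ thus has an error of at least $(1-o(1))x^2$ at one end of the line. With the signed square, one neuron is exact:

$$V_1(x)=\max\{3x|x|,\ -5x|x|\}.$$

### B. GLOBAL DECREASE CONDITIONS

The obstruction also affects stability certificates. Suppose we seek $W\ge0$ and $\gamma>0$ such that, for every $x\in\mathbb R$, some $u\ge0$ satisfies

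$$W(-2x+u)\le W(x)-\gamma x^2.\tag{18}$$

The function $W(x)=\max\{x|x|,-5x|x|\}$ does this, with $\gamma=1$ and $u=2x_+$.

No relu or maxout NN with input $(x,x^2)$ does. Its output is PWQ and even at infinity, so $W(x)=cx^2+O(|x|)$ at both ends, with the same $c\ge0$. If $c=0$, the right-hand side of (18) is negative for large $|x|$. If $c>0$, let $x\to-\infty$. Every successor state is at least $2|x|$, so the left-hand side is at least $4cx^2-O(|x|)$. This exceeds the right-hand side.

## VI. CONCLUSION AND SUMMARY

On a convex polyhedron, relu and maxout NNs with linear and quadratic inputs represent a PWQ function exactly when it is even at infinity. The representation uses the square of a suitable convex lifting. Lines in the domain can force the number of channels to grow quadratically. Replacing $k$ squares by signed squares makes every PWQ function representable without enlarging the input, and fewer replacements cannot do so.

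The proofs use both the convexity of the domain and the polyhedral shape of the regions. We have not treated curved regions, and we have not determined the optimal growth of the number of channels in dimensions below five.

## APPENDIX

*Proof of Proposition 8:* It suffices to treat $n=5$, since unused variables can be added. We write $x=(t,v)$, where $t\in\mathbb R$ and $v=(y,z)\in\mathbb R^2\times\mathbb R^2$.

*The function.* Let $u_1,\dots,u_\kappa$ be equally spaced unit vectors in the plane, in cyclic order. For a small $\epsilon>0$, define

$$\alpha_0(y):=\max_i\,(u_i^\top y-1)_+,\qquad\alpha_1(y):=\max_i\,(u_i^\top y-1-i\epsilon)_+,\qquad a:=\alpha_1-\alpha_0.$$

With $\mu:=\|v\|_\infty$, set

$$\varphi(t,v):=(t-\mu)_+\,a(y)+(-t-\mu)_+\,a(z).$$

This function is PWQ. Since $a$ is bounded, $\bar\varphi=0$, so $\varphi$ is representable.

*A small lifting.* The regions of $\alpha_0$ are a polygon and $\kappa$ unbounded polyhedra. Two of the latter meet only if they are cyclic neighbours. An infeasible system of linear inequalities stays infeasible under small changes of its right-hand side. For small $\epsilon$, at most $5\kappa+1$ pairs of a region of $\alpha_0$ and a region of $\alpha_1$ therefore intersect. Hence $\alpha:=\alpha_0+\alpha_1$ is a maximum of at most $5\kappa+1$ affine functions, and

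$$g:=\max\{t+\mu,\ -t+\mu,\ 2\mu\}+\max\{2t+\alpha(y),\ -2t+\alpha(z)\}$$

has at most $24\cdot2(5\kappa+1)$ cells.

On each cell, $\mu$ and the second maximum are affine, and one of $t\ge\mu$, $t\le-\mu$, or $|t|\le\mu$ holds throughout. In the last case, $\varphi=0$. If $t\ge\mu$, the second maximum equals $2t+\alpha(y)$, because $\alpha(y)\ge0$ and $\alpha(z)\le4\mu$. The convex functions $\alpha_0(y)$ and $\alpha_1(y)$ then have an affine sum, so both are affine and $\varphi$ is quadratic. The case $t\le-\mu$ is symmetric. Thus $g$ is a lifting.

*The lower bound.* Consider any representation (6) by quadratics, and write

$$h^{(j)}(t,v)=c_jt^2+t\,m_j(v)+r_j(v)$$

with affine $m_j$. Let $c:=\max_jc_j$ and $\mathcal J:=\{j\mid c_j=c\}$. For fixed $v$ and $t\to\pm\infty$,

$$\max_jh^{(j)}(t,v)=ct^2+|t|M_\pm(v)+O(1),\qquad M_\pm:=\max_{j\in\mathcal J}(\pm m_j).$$

The first maximum in (6) has an expansion of the same form, with convex functions $M'_\pm$. Comparing the coefficients of $|t|$ gives

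$$M_+(v)+\alpha_1(y)=M'_+(v)+\alpha_0(y),\qquad M_-(v)+\alpha_1(z)=M'_-(v)+\alpha_0(z).\tag{19}$$

Let $\Gamma$ be the union of the $\kappa$ rays spanned by the vectors $u_i+u_{i+1}$, with indices modulo $\kappa$. Far out on $\Gamma$, the function $\alpha_0$ is not differentiable, whereas $\alpha_1$ is, since neighbouring offsets differ. A sum of convex functions is differentiable only where each summand is. If $0\ne y\in\Gamma$, then (19) shows that $M_+$ is not differentiable at $\lambda v$ for any large $\lambda$.

At least two functions $m_j$ with different gradients are thus active at $\lambda v$. For large $\lambda$, their gradients also attain the maximum in

$$M(v):=\max_{j\in\mathcal J}\nabla m_j^\top v.$$

Hence $M$ is not differentiable at $v$ if $0\ne y\in\Gamma$. The same argument for $M_-$ shows that $M$ is not differentiable at $v$ if $0\ne z\in-\Gamma$. The set of non-differentiability of $M$ is closed, so it contains

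$$(\Gamma\times\mathbb R^2)\cup(\mathbb R^2\times(-\Gamma)).$$

The complement of this set has $\kappa^2$ connected components. The interior of each region of $M$ is convex and therefore lies in a single component. These interiors are dense in $\mathbb R^4$, so $M$ has at least $\kappa^2$ regions. Consequently, $p\ge|\mathcal J|\ge\kappa^2$. ■
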